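# Real World Games Are Nearly as Cyclic as They Can Be

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large the payoff patterns contained in a turn-based game can be. Czarnecki et al. showed that an $n$-bit communicative game contains every win-draw-loss matrix of size $\lfloor 2^n\rfloor$, and hence a cycle of that length. We prove that the same hypothesis forces cycles, and all other patterns of bounded degree, of size $\Theta(2^{n+2^n})$, which is optimal. We then remove the hypothesis. For every finite win-draw-loss game of perfect information we show that 1) the largest size at which all matrices occur is given, up to absolute constants, by a recursion on the game tree, and 2) every pattern of bounded degree occurs, up to a size within a factor polynomial in the tree's height of the total number of strategies.

## 1 Introduction

Strategies in games such as Chess and Go cannot be ranked on a single scale, because they beat one another in cycles. Czarnecki et al. [1] explained this through communication. If both players can send $n$ bits before the outcome is settled, then $\lfloor 2^n\rfloor$ strategies can announce their identities and act out any antisymmetric win-draw-loss matrix. A game, however, usually has vastly more strategies than messages. How far into its strategy space does non-transitivity extend?

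The question matters because this theorem is the main mathematical support for the wide middle of the *spinning top* geometry proposed in [1]. Later work measured that geometry in Chess [2] and Xiangqi [3], and studied the transitive part of empirical games [4]. To our knowledge, the bound $\lfloor 2^n\rfloor$ has not been improved, and no matching upper bound was known.

We make three contributions:

i) Under the hypothesis of [1], we raise the guaranteed cycle length from exponential to doubly exponential, extend it to all sparse patterns, and show that the new bound is tight.

ii) For fully prescribed matrices, we replace $2^n$ by a quantity that is correct in every game up to absolute constants.

iii) For sparse patterns, we find the attainable size in every game up to a factor polynomial in the height of its tree.

All proofs are in Supplementary Materials A–F.

## 2 Preliminaries

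A *game* $G$ is a finite rooted tree. At each internal node one of two players moves, and each leaf carries an outcome in $\{-1,0,1\}$ for player 1. We suppress forced moves and replace a choice among $k$ actions by at most $\lceil\log k\rceil$ binary choices of the same player. The tree is then binary, and we denote its height by $h\ge1$. Logarithms are in base 2.

A *strategy* picks a child at each node of its player, and $g(x,y)$ is the outcome when player 1 uses $x$ and player 2 uses $y$. Two strategies of a player are *equivalent* if they give the same outcome against every opponent. **We identify equivalent strategies**, so none of our counts is inflated by irrelevant decisions. Let $X$ and $Y$ be the resulting strategy sets.

As in [1], we symmetrise by playing once in each seat. Thus $\Pi=X\times Y$, and
$$\mathbf f^\dagger\big((x,y),(x',y')\big)=\operatorname{sign}\big(g(x,y')-g(x',y)\big).$$
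We say that $\pi$ *beats* $\pi'$ if $\mathbf f^\dagger(\pi,\pi')=1$. A *cycle* is a cyclic sequence of distinct elements of $\Pi$, each beating the next.

**Definition 1.** A *pattern* of size $N$ is an antisymmetric $N\times N$ matrix $\mathbf P$ over $\{-1,0,1\}$ in which some pairs of entries $\mathbf P_{st},\mathbf P_{ts}$ may be left unspecified. Indices $s\ne t$ are *neighbours* if $\mathbf P_{st}$ is specified. The *degree* is the largest number of neighbours of an index. A game *realises* $\mathbf P$ if there are distinct $\pi_1,\dots,\pi_N\in\Pi$ with $\mathbf f^\dagger(\pi_s,\pi_t)=\mathbf P_{st}$ for all neighbours $s,t$.

For example, a cycle is a pattern of degree 2. Next we spell out the hypothesis of [1], which says that the players can exchange identities while a win and a loss both remain possible. Two nodes are *incomparable* if neither lies in the subtree of the other.

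**Definition 2.** Let $K=\lfloor2^n\rfloor$. A game is *$n$-bit communicative* if there are strategies $x_1,\dots,x_K$ and $y_1,\dots,y_K$, and $K^2$ pairwise incomparable nodes $v_{ij}$, such that the play of $x_i$ against $y_j$ visits $v_{ij}$ and both outcomes $\pm1$ occur below $v_{ij}$.

Theorem 1 of [1] states that such a game realises every pattern of size $K$.

## 3 Communicative games are doubly exponentially complex

The construction of [1] gives each strategy its own message. In a sparse pattern a strategy only has to tell its neighbours apart, so messages can be reused. Similar colouring arguments are standard in the study of oriented graphs [5].

**Theorem 1.** *Let $K=\lfloor 2^n\rfloor$ and let $\Delta\ge1$ be an integer. Every $n$-bit communicative game realises every pattern of degree at most $\Delta$ and size at most*
$$K\,2^{K-2\Delta^2-2}.$$
*In particular, it has cycles of every length from $3$ to $K2^{K-10}$.*

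For Tic-Tac-Toe, [1] reports $K=47$. The guaranteed cycle length thus grows from $47$ to more than $6\cdot10^{12}$.

To see that the bound is sharp, let $G_K$ be the following game. Player 1 announces a number in $\{1,\dots,K\}$, player 2 does the same, and player 2 then chooses the winner.

**Proposition 1.** *The game $G_K$ is $(\log K)$-bit communicative and has $|\Pi|=K2^K$. With $m=\lfloor\sqrt K\rfloor+1$, it fails to realise some pattern of size $3m^2$ and degree at most $3m$.*

Hence Theorem 1 is optimal up to a constant factor for each fixed $\Delta$, and the term $2\Delta^2$ cannot be replaced by $o(\Delta^2)$.

## 4 One number controls fully prescribed payoffs

Let $U(G)$ be the largest $N$ such that $G$ realises every pattern of size $N$. The theorem of [1] reads $U(G)\ge\lfloor2^n\rfloor$. We now determine the order of $U(G)$.

Write $G_v$ for the subgame at $v$. Call $v$ *decided* if all leaves of $G_v$ carry the same outcome. A player is *active* at $v$ if they move at some undecided node of $G_v$.

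**Definition 3.** Put $A(v)=1$ if $v$ is decided. For an undecided node with children $v_1,v_2$, put
$$A(v)=\begin{cases}A(v_1)A(v_2)&\text{if player 2 moves at }v,\\[2pt] \max\Big\{2,\ \sum_{i:\ \text{player 2 is active at }v_i}A(v_i)\Big\}&\text{if player 1 moves at }v.\end{cases}$$
Define $B(v)$ by exchanging the players, and let $\kappa(v)=\log\max\{A(v),B(v)\}$. The *capacity* $\kappa$ of the game is the value of $\kappa(v)$ at the root.

This is a pruned form of the usual sum-product count of strategies, used also in [1]. It takes one pass through the tree to evaluate.

**Theorem 2.** *Every game with at least two different outcomes satisfies*
$$\kappa/36\ \le\ U(G)\ \le\ 26\,\kappa .$$

So the new lower bound is never worse than $\lfloor 2^n\rfloor$ by more than a constant factor, and it can be far better. Take $K=2^n\ge4$, so that $G_K$ has $\kappa=K$.

- If we delete the announcement of player 2, the game is not even 1-bit communicative, yet $\kappa=K$ still holds.
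- If instead we let player 1 choose the winner, $n$ is unchanged but $\kappa=K\log K$. Thus $U=\Theta(n2^n)$. The extra logarithm is the one gained in Lupanov's decomposition of Boolean matrices [6].

## 5 Sparse patterns reach the scale of the whole game

No pattern larger than $|\Pi|$ can be realised. For sparse patterns this is nearly the only obstruction, whatever the game.

**Theorem 3.** *For every integer $\Delta\ge1$, every game realises every pattern of degree at most $\Delta$ and size at most $|\Pi|/(2h)^{2300\Delta^3}$.*

We have not optimised the constant. For the longest cycle, a separate argument gives a small exponent.

**Theorem 4.** *Every game with $|\Pi|>(2h)^4$ has a cycle of length at least $|\Pi|/(2h)^7$.*

Since $|\Pi|$ can be doubly exponential in $h$, these losses are small. Some power of $h$ must be lost. Take a fixed game $H$ without draws, and precede it by $t$ rounds in which each player in turn may resign. Then $h=2t+O(1)$ and $|\Pi|\ge t^2$. On a cycle, both components of each strategy win their match against the next strategy, which the component that resigns earliest cannot do. So no component on a cycle resigns in these rounds, and cycles have length $O(1)=O(|\Pi|/h^2)$.

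For Go with resignation, [1] obtains all matrices of size $2^{1000}$ and a cycle of that length. Combining our results with the count of Go games by Walraet and Tromp [7] gives much more.

**Proposition 2.** *Let $W=10^{10^{99}}$. Consider $19\times19$ Go under the Tromp–Taylor rules, with resignation allowed. It realises every pattern of size $W$ and has cycles of every length from $3$ to $2^W$. One of its cycles contains at least a fraction $10^{-1221}$ of all its strategies.*

## 6 Conclusions

We found the optimal order of the cycle length forced by $n$-bit communication. We also showed that in each individual game, capacity governs fully prescribed patterns, while the number of strategies governs sparse ones. These results concern deterministic games of perfect information. They do not locate the cycles along the axis of transitive strength, so the spinning top hypothesis itself remains open.

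# Supplementary Materials

Exchanging the players and negating the outcomes leaves the symmetrised game unchanged. We therefore state facts for one player and use them for both.

## A Strategies in subgames

Let $X(v),Y(v)$ be the strategy sets of $G_v$, again up to equivalence, and let $a(v),b(v)$ be their sizes. A strategy is *constant* in $G_v$ if its outcome there does not depend on the opponent. It *allows* a node $u$ if it follows the path to $u$ at each of its own nodes on that path.

**Lemma 1.**

(a) *Let player 1 move at $v$, with children $v_1,v_2$. Then $Y(v)=Y(v_1)\times Y(v_2)$. Strategies of player 1 that move to the same child are equivalent in $G_v$ exactly when they are equivalent in that child's subgame. Strategies that move to different children can be equivalent only if both are constant. In particular,*
$$b(v)=b(v_1)b(v_2),\qquad \max_i a(v_i)\le a(v)\le a(v_1)+a(v_2).$$

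(b) *Suppose $x$ allows $u$ and is non-constant in $G_u$, and let $x'$ be equivalent to $x$. Then $x'$ allows $u$. The two are equivalent in $G_u$, and in $G_w$ for every child $w$ of a player 2 node strictly above $u$.*

(c) *Let $V$ be a set of player 1 nodes strictly above $u$. For $v\in V$ let $v'$ be the child towards $u$, and suppose the other child has $a\le M$. Then*
$$a(u)\prod_{v\in V}\frac{a(v)}{a(v')}\le a(u)+|V|M.$$

*Proof.* Part (a) holds because player 2 can choose their behaviour in the two subgames independently.

For (b), $x$ is non-constant at every node of the path, since the opponent can steer to $u$. Apply (a) and its mirror image from the root downwards.

For (c), start with $a(u)$ and multiply in the factors from the bottom upwards. As $a$ never decreases towards the root, the running product is at most $a(v')$ just before $v$ is processed. It therefore increases by at most $a(v)-a(v')\le M$. ∎

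## B Proofs of Theorem 1 and Proposition 1

We use the Hajnal–Szemerédi theorem [8]: a graph of maximum degree less than $m$ has a proper $m$-colouring whose class sizes differ by at most one.

*Proof of Theorem 1.* Put $q=\Delta(\Delta-1)+1$. If $q>K$, the stated size is less than 1, so assume $q\le K$.

**Variants.** Below each $v_{ij}$ fix a path to a $+1$ leaf and a path to a $-1$ leaf. The player who moves where they separate *owns* the cell $(i,j)$. Modify $x_i$ and $y_j$ below $v_{ij}$ to follow these paths at all their other nodes. By incomparability, these modifications do not interfere with one another.

A *variant* of $x_i$ is given by a sign at each cell of row $i$ owned by player 1. A variant of $y_j$ is given by a sign at each cell of column $j$ owned by player 2. When they meet, the outcome is the sign chosen by the owner of $(i,j)$.

Let player 1 own $r_i$ cells of row $i$, and let player 2 own $c_j$ cells of column $j$. The averages satisfy $\bar r+\bar c=K$. Relabel so that both sequences are non-increasing. We cannot have $r_1=c_1=K$, so by symmetry assume $r_1<K$.

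Different variants of one strategy are inequivalent. So are a variant $x$ of $x_i$ and a variant $x'$ of $x_{i'}$, for $i\ne i'$. Indeed, player 2 owns some cell $(i,j)$, and flipping that sign in a variant of $y_j$ changes the outcome against $x$ but not against $x'$.

**Choosing rows and columns.** Let $m\in\{q,\dots,K\}$ maximise $m2^{r_m}$, and call the maximum $T$. For $i\ge q$ we have $r_i\le\log(T/i)$. For $i<q$ we have $r_i\le K+\log(T/i)$. Summing and using $K!\ge(K/e)^K$ gives
$$\bar r\le q-1+\log(eT/K).$$
Also $\bar c\le q-1+c_q$. If $N$ is the size of the pattern, it follows that
$$m\,2^{r_m+c_q-2\Delta}\ \ge\ \frac Ke\,2^{K-2(q-1)-2\Delta}\ =\ \frac Ke\,2^{K-2\Delta^2}\ \ge\ N.\tag{1}$$

Join two indices of the pattern if they have a common neighbour. This graph has maximum degree less than $q$. Take a proper colouring $s\mapsto j(s)\in\{1,\dots,q\}$, and a proper colouring $s\mapsto i(s)\in\{1,\dots,m\}$ with classes of size at most $\lceil N/m\rceil$.

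**Choosing strategies.** For neighbours $s,t$, put $Q_{st}=1$ if $\mathbf P_{st}=1$, and $Q_{st}=-1$ otherwise. Let $\pi_s$ consist of a variant of $x_{i(s)}$ and a variant of $y_{j(s)}$, subject to two conditions for each neighbour $t$:

- the first has sign $Q_{st}$ at $(i(s),j(t))$, if player 1 owns that cell;
- the second has sign $Q_{ts}$ at $(i(t),j(s))$, if player 2 owns that cell.

Different neighbours of $s$ have different colours in both colourings, so the conditions are consistent. They give $\mathbf f^\dagger(\pi_s,\pi_t)=\operatorname{sign}(Q_{st}-Q_{ts})=\mathbf P_{st}$.

At most $2\Delta$ signs of $\pi_s$ are prescribed. By (1), at least $\lceil N/m\rceil$ elements of $\Pi$ are admissible for each $s$. We can therefore choose greedily so that indices with the same $i(s)$ receive distinct elements. Indices with different $i(s)$ already have inequivalent first components. ∎

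*Proof of Proposition 1.* The announcements give the required communication. A strategy of player 1 is a number. Up to equivalence, a strategy of player 2 is a map from numbers to signs. So $|X|=K$ and $|Y|=2^K$.

Take indices $u_{st},w_{st},z_{st}$ for $1\le s,t\le m$. Writing $\to$ for "beats", prescribe
$$u_{st}\to w_{ts'}\to u_{s't'}\quad(s<s',\ \text{all }t,t'),\qquad u_{st}\to z_{st}\to u_{st'}\quad(t\ne t').$$
No pair receives both directions, and the degree is at most $3m$. Any two $u$-indices are joined by a directed path of length two.

Without draws, $(x,y)\to(x',y')\to(x'',y'')$ forces $g(x,y')=1$ and $g(x'',y')=-1$, so $x\ne x''$. A realisation would thus need $m^2>K$ elements of $X$. ∎

## C Proof of Theorem 2

If a player is inactive at $v$, the outcome in $G_v$ does not depend on their strategy. If they are active, they can produce two different outcomes against one fixed opponent. Indeed, an undecided node has leaves with different outcomes under its two children, and the opponent can follow the paths to both.

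Definition 3 gives three facts by induction:

- $A(v)\le2$ if player 2 is inactive at $v$;
- $A$ never decreases towards the root;
- $A(v)\ge2$ exactly when player 1 is active at $v$.

A *fork* of a player is a node of that player at both of whose children the opponent is active. Thus $A$ adds at forks of player 1, and multiplies two numbers, each at least 2, at forks of player 2.

### C.1 The lower bound

We use a variant of Vapnik–Chervonenkis and Natarajan shattering [9]. Let $E$ be a set of two outcomes. Player 1 *$E$-shatters* $y_1,\dots,y_k$ if every vector of $E^k$ equals $(g(x,y_1),\dots,g(x,y_k))$ for some $x$. Let $d_E(v)$ be the largest such $k$ in $G_v$, and let $d(v)$ be the sum of $d_E(v)$ over the three sets $E$. Let $D(v)$ be the largest number of strategies that either player shatters in $G_v$, for any $E$.

These quantities never decrease towards the root. If player 1 is active at $v$, then $d(v)\ge1$. At a player 2 node we have $d(v)\ge d(v_1)+d(v_2)$, since player 1 answers independently in the two subgames.

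Shattering $k$ strategies implies $U(G)\ge k$. Given $\mathbf P$, choose $x_s$ so that $g(x_s,y_t)=\max E$ if $\mathbf P_{st}=1$, and $g(x_s,y_t)=\min E$ otherwise. The pairs $(x_s,y_s)$ are distinct and realise $\mathbf P$.

A *fan* in $G_v$ is a set of pairwise incomparable nodes such that player 2 is active at each, and the paths to any two of them separate at a player 1 node.

**Lemma 2.** *Every fan $F$ in $G_v$ satisfies $\sum_{u\in F}2^{d(u)}\le24\cdot2^{d(v)}$.*

*Proof.* For each $u\in F$, choose a set $E(u)$ of two outcomes that player 2 can produce against one fixed strategy in $G_u$. Fix $E$ for which $F_E=\{u:E(u)=E\}$ is non-empty, and put $k_u=\max\{0,d_E(u)-2\}$.

For $u\in F_E$ there are strategies $x_z$ in $G_u$, indexed by $z\in E^{k_u}$, with the following property: every coordinate function of $z$, and both constants in $E$, can be written as $z\mapsto g(x_z,y)$ for some $y$. If $d_E(u)\ge2$, freeze two of the shattered coordinates at the two values of $E$. Otherwise $k_u=0$, and we use the definition of $E(u)$.

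Let $k=\lfloor\log\sum_{u\in F_E}2^{k_u}\rfloor$. As in the proof of Kraft's inequality, list $E^k$ lexicographically, and cut off consecutive blocks of sizes $2^{k_u}$ in non-increasing order until the list is exhausted. Each block is a subcube $Q_u$, parametrised by its free coordinates $z\in E^{k_u}$.

Define $y_l$ for $l\le k$ as follows. It follows the paths to all the nodes $u$ used, which is possible because $F$ is a fan. In $G_u$ it produces against $x_z$ the $l$-th coordinate of the point of $Q_u$ with parameter $z$. That coordinate is either a constant or a coordinate of $z$.

Player 1 can now obtain any point of $E^k$ by steering to the appropriate $u$ and playing the appropriate $x_z$. So $d_E(v)\ge k$, and
$$\sum_{u\in F_E}2^{d_E(u)}\le4\sum_{u\in F_E}2^{k_u}\le8\cdot2^{d_E(v)}.$$
Since $d_{E'}(u)\le d_{E'}(v)$ for the other two sets $E'$, we get $\sum_{u\in F_E}2^{d(u)}\le8\cdot2^{d(v)}$. Now sum over $E$. ∎

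**Lemma 3.** *If player 1 is active at $v$, then $A(v)\le2^{12d(v)-5}$. Consequently $\kappa(v)\le36D(v)$ at every node.*

*Proof.* We first show that if player 2 is active at $v$, there is a fan $F$ in $G_v$ with $A(v)=\sum_{u\in F}A(u)$, each of whose members is a fork of player 2 or has $A(u)\le2$. We use induction on the height.

- If $v$ is a fork of player 2 or $A(v)\le2$, take $F=\{v\}$.
- Otherwise, if player 2 moves at $v$, one child has $A=1$. The other has the value $A(v)>2$, so player 2 is active there. Take its fan.
- Otherwise player 1 moves at $v$. Take the union of the fans of the children at which player 2 is active.

We now prove the bound, again by induction on the height. Since $d(v)\ge1$, we may assume $A(v)>2$. Then player 2 is active, and we take the fan above. If $u\in F$ is a fork of player 2, the induction hypothesis at its children gives $A(u)\le2^{12d(u)-10}$. Otherwise $A(u)\le2$. In both cases $A(u)\le2^{d(u)}2^{11d(v)-10}$. Lemma 2 yields
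$$A(v)\le24\cdot2^{12d(v)-10}\le2^{12d(v)-5}.$$
Finally, $d(v)\le3D(v)$, and the same argument applies to $B$. ∎

At the root this gives $U(G)\ge D\ge\kappa/36$.

### C.2 The upper bound

At every internal node that is not a fork, choose a child at which the mover's opponent is inactive, and call it the *exit*. A player who takes an exit determines the outcome alone.

A *corridor* is a path that avoids exits and ends at the first fork or leaf it meets. The first corridor starts at the root. If a corridor ends at a fork, a new corridor starts at each child of that fork.

We describe a strategy by the following procedure, beginning with the first corridor.

- If the strategy takes an exit in the corridor, or the corridor ends at a leaf, the strategy *stops* in that corridor. The *position* of the stop is the first node at which it takes an exit, or else the leaf. The *value* of the stop is the resulting outcome.
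- Otherwise, if the corridor ends at the player's own fork, continue in the child that the strategy selects.
- Otherwise the corridor ends at the opponent's fork. Continue in both children.

The set of corridors in which the strategy stops is its *shape*. The shape determines all selections at forks made in this procedure. When two strategies meet, play follows these selections to the first corridor belonging to either shape, and the outcome is the value of the earliest stop there. A tie can occur only at a leaf, where the values agree.

**Lemma 4.** *If $\kappa\ge1$, each player has at most $4^\kappa$ shapes, each containing at most $\kappa$ corridors. Consequently $a(v),b(v)\le(12h+12)^{\kappa(v)}$ at every node.*

*Proof.* Start the procedure for player 1 in a corridor whose first node has value $A$. We claim that there are at most $\max\{1,A^2-1\}$ shapes, each of size at most $\max\{1,\log A\}$. This is clear if the corridor ends at a leaf. Otherwise let $A_1,A_2$ be the values at the children of its fork, and use induction.

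At a fork of player 1, the number of shapes is at most
$$1+A_1^2+A_2^2\le(A_1+A_2)^2-1\le A^2-1,$$
and the size bound is inherited from a child. At a fork of player 2 we have $A_1,A_2\ge2$. The number of shapes is at most
$$1+(A_1^2-1)(A_2^2-1)\le(A_1A_2)^2-1\le A^2-1,$$
and their sizes are at most $\log A_1+\log A_2\le\log A$. This proves the claim.

Up to equivalence, a strategy is determined by its shape together with one of at most $3(h+1)$ position–value pairs per stop. Applying this to $G_v$ gives the last assertion. If $\kappa(v)<1$, then $v$ is decided and that assertion is trivial. ∎

We now count the matrices $(g(x_i,y_j))_{i,j\le N}$. There are at most $2^{4\kappa N}$ choices for the shapes of the $2N$ strategies, and then at most $3^{2\kappa N}$ choices for the values of their stops. Fix these.

For a corridor $C$, let $I_C$ and $J_C$ be the sets of indices of the $x_i$ and of the $y_j$ that stop in $C$. Let $s_C,t_C$ be their sizes. For $(i,j)\in I_C\times J_C$, the match is settled in $C$, so these rectangles are disjoint. Hence
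$$\sum_Cs_Ct_C\le N^2,\qquad\sum_C(s_C+t_C)\le2\kappa N.$$

It remains to specify, on each rectangle, the 0–1 matrix recording whether $x_i$ stops strictly before $y_j$. Such a matrix is determined by its row and column sums. Indeed, if a row has a 1 in column $j$ and a 0 in column $j'$, then column $j$ has the strictly larger sum. There are therefore at most $(t_C+1)^{s_C}(s_C+1)^{t_C}$ possibilities.

Using $\log(t+1)\le t/8+3$, the logarithm of the number of matrices is at most
$$4\kappa N+2\kappa N\log3+N^2/4+6\kappa N.$$
For $N=U(G)$, this is at least $\binom N2\log3$. Hence $0.54N\le13.2\kappa+0.8\le14\kappa$, and $N\le26\kappa$. ∎

## D Proof of Theorem 3

We send each prescribed match to a small subgame in which its outcome can be arranged, and randomise everything else to keep the strategies distinct.

We use the following form of the Lovász local lemma [11]. Suppose finitely many events are determined by independent random variables. Suppose also that, for each event, the probabilities of that event and of the others sharing a variable with it sum to at most $1/4$. Then with positive probability none of the events occurs.

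**Stations.** Put $q=\Delta^2+1$. Colour the indices of the pattern with $q$ colours so that indices at distance 1 or 2 in the neighbour graph have different colours.

Call $v$ *rich* if $D(v)\ge q+2$. Ancestors of rich nodes are rich. By Lemmas 3 and 4, a node that is not rich satisfies
$$a(v),b(v)\le M:=(12h+12)^{36(q+1)}\le(2h)^{540\Delta^2}.$$
If the root is not rich, then $|\Pi|\le M^2$ and there is nothing to prove.

A *station* is a rich node with no rich child. Stations are pairwise incomparable and have $a,b\le M^2$. At each station fix a player, a set $E$ called the station's *type*, and a list of $q+2$ opposing strategies that this player $E$-shatters.

For each index $s$ and each station, fix a *local strategy* for each seat.

- In the seat of the listed strategies, use the one numbered by the colour of $s$.
- In the shattering seat, use a strategy giving both values of $E$ against the last two listed strategies. For each neighbour $t$, prescribe its outcome against the strategy numbered by the colour of $t$ according to rule (2) below.

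Neighbours of $s$ have different colours, so we can arrange that for all neighbours $s,t$,
$$s\text{ as player 1 against }t\text{ as player 2 gives }\begin{cases}\max E&\text{if }\mathbf P_{st}=1,\\ \min E&\text{otherwise.}\end{cases}\tag{2}$$
All local strategies are non-constant. The local strategies of two neighbours are inequivalent in the seat of the listed strategies.

**Random strategies.** A *guide* $\xi$ for player 1 selects a rich child at each rich node of player 1 that is not a station. Let $\mu$ be the law under which these selections are independent, and $v_i$ has probability $a(v_i)/(a(v_1)+a(v_2))$ whenever both children are rich. Define guides $\eta$ for player 2 and their law $\nu$ in the same way, using $b$. Two guides lead from the root to a station $u(\xi,\eta)$.

The *data* of an index $s$ are guides $\xi_s,\eta_s$, together with a *filler* in $X(w)$ and a filler in $Y(w)$ for every node $w$. Under the *product law* all these are independent, guides have laws $\mu$ and $\nu$, and fillers are uniform.

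For neighbours put $u_{st}=u(\xi_s,\eta_t)$. Let $T_s$ be the union, over the neighbours $t$ of $s$, of the paths to $u_{st}$. A node *hangs* from $T_s$ if it is outside $T_s$ and its parent is a player 2 node of $T_s$ that is not a station.

Let $x_s$ follow $\xi_s$ on $T_s$, use its local strategies at the stations of $T_s$, and use its fillers at hanging nodes. If $s$ has no neighbours, let $x_s$ be its filler at the root. Define $y_s$ symmetrically, from the paths to the stations $u_{ts}$. Put $\pi_s=(x_s,y_s)$.

By (2), these strategies realise $\mathbf P$ provided that they are distinct and all the stations $u_{st}$ have one type.

**Collisions are rare.** We claim that under the product law, for $s\ne t$,
$$\Pr[\pi_s=\pi_t]\le p:=(2M^2)^{2\Delta}/|\Pi|.\tag{3}$$

Suppose first that $s,t$ are neighbours and $\pi_s=\pi_t$. By Lemma 1(b), $x_t$ and $y_s$ both allow $u_{st}$, so $u_{ts}=u_{st}$. The same lemma makes the local strategies of $s$ and $t$ at this station equivalent in both seats, which is impossible.

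Now suppose that $s,t$ are not neighbours. Condition on the data of all indices other than $s$. This fixes $\pi_t$ and leaves $x_s,y_s$ independent. By symmetry, it suffices to show that $\Pr[x_s=x]\le(2M^2)^\Delta/|X|$ for every $x\in X$. This is clear if $s$ has no neighbours.

Otherwise, consider two values of the data of $s$ that give equivalent strategies $x_s$. By Lemma 1(b), each of these strategies allows the stations of the other. For a neighbour $r$, the two paths to $u_{sr}$ therefore cannot separate at a player 1 node. They cannot separate at a player 2 node either, because $\eta_r$ is fixed. So both values give the same tree $T_s$ and, by Lemma 1(b) again, the same fillers at its hanging nodes.

Fix $x$ of positive probability and its tree $T_s$. Let $V_k$ be the set of player 1 nodes of $T_s$ with exactly $k$ rich children, for $k=1,2$. Let $v'$ denote the child of such a node $v$ in $T_s$. We have shown that
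$$\Pr[x_s=x]\le\prod_{v\in V_2}\frac{a(v')}{a(v)}\prod_{w\text{ hanging}}\frac1{a(w)}.$$
Since $a$ multiplies at player 2 nodes,
$$|X|=\prod_{u\text{ station of }T_s}a(u)\prod_{w\text{ hanging}}a(w)\prod_{v\in V_1\cup V_2}\frac{a(v)}{a(v')}.$$
Therefore
$$|X|\Pr[x_s=x]\le\prod_{u\text{ station of }T_s}a(u)\prod_{v\in V_1}\frac{a(v)}{a(v')}\le(M^2+hM)^\Delta\le(2M^2)^\Delta.$$
Here we applied Lemma 1(c) to each of the at most $\Delta$ paths, and used that every factor is at least 1. This proves (3).

**Forcing one type.** We change the law by dependent random choice [10]. Choose $E$ such that $u(\xi,\eta)$ has type $E$ with probability at least $1/3$ under $\mu\times\nu$. Call such $\xi,\eta$ *compatible*. Put
$$\varepsilon=1/(16q^2),\qquad\delta=\varepsilon3^{-\Delta}/2.$$
A tuple of player 1 guides is *thin* if the guides $\eta$ compatible with all its members have $\nu$-measure less than $\delta$.

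Draw $\eta$ from $\nu$, and let $S$ be the set of guides compatible with it. Let $\beta(S)$ be the $\mu^\Delta$-measure of the thin tuples in $S^\Delta$. Convexity gives $\mathbb E\,\mu(S)^\Delta\ge3^{-\Delta}$, and the definition of thin gives $\mathbb E\,\beta(S)\le\delta$. We can therefore fix $S$ with
$$\mu(S)^\Delta-\beta(S)/\varepsilon\ge3^{-\Delta}/2.$$
Then $\mu(S)\ge1/6$, and $\Delta$ independent draws from $\mu(\cdot\mid S)$ are thin with probability at most $\varepsilon$. The same holds for fewer draws, because extensions of thin tuples are thin.

Now draw all $\xi_s$ independently from $\mu(\cdot\mid S)$. Given these, draw the $\eta_t$ independently as follows. If the guides $\xi_s$ of the neighbours of $t$ form a thin tuple, say that $t$ *fails*, and draw $\eta_t$ from $\nu$. Otherwise draw it from $\nu$ conditioned on compatibility with all of them. Draw the fillers as before.

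Each index fails with probability at most $\varepsilon$. If no index fails, every $u_{st}$ has type $E$.

**Avoiding failures and collisions.** The event $\pi_s=\pi_t$ depends on the data of at most $2\Delta+2$ indices. Their joint law has density at most $(6/\delta)^{2\Delta+2}$ with respect to the product law. By (3), the event now has probability at most $p'=(6/\delta)^{2\Delta+2}p$.

Give each index $s$ an independent seed, consisting of $\xi_s$, its fillers, and a random number used to draw $\eta_s$. A failure of $t$ depends on the seeds of the neighbours of $t$. A collision of $s$ and $t$ depends on the seeds within distance 2 of $s$ or $t$. So each event involves at most $2q$ seeds, and each seed is involved in at most $q$ failure events and $qN$ collision events.

The local lemma applies if $2q(q\varepsilon+qNp')\le1/4$, that is, if
$$N\le\frac{|\Pi|}{16q^2\,(6/\delta)^{2\Delta+2}\,(2M^2)^{2\Delta}}.$$
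We have $16q^2\le6/\delta=192q^23^\Delta\le2^{12\Delta}$. The denominator is thus at most $2^{12\Delta+48\Delta^2}(2h)^{2162\Delta^3}\le(2h)^{2300\Delta^3}$. ∎

## E Proof of Theorem 4

For $\theta=\pm\frac12$, a *$\theta$-cycle* is a cycle in which every step $(x,y)\to(x',y')$ satisfies $g(x,y')>\theta>g(x',y)$. Let $c_\theta(v)$ be the largest length of a $\theta$-cycle in $G_v$, or 0 if there is none. Put $c=c_{1/2}+c_{-1/2}$.

**Merging cycles.** If player 1 moves at $v$, then
$$c_\theta(v)\ge c_\theta(v_1)b(v_2)+c_\theta(v_2)b(v_1).\tag{4}$$

To prove this, take a longest $\theta$-cycle $(x_i,y_i)_{i\le k}$ in $G_{v_1}$. Its $i$-th element has the *lifts* $(x_i,(y_i,z))$ in $G_v$, for $z\in Y(v_2)$. There is a valid step from every lift of an element to every lift of the next. Going round $b(v_2)$ times, we get a $\theta$-cycle through all lifts. We may start at any chosen lift of the first element and finish at any chosen lift of the last. This proves (4) when at most one child has a $\theta$-cycle.

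If $G_{v_2}$ also has one, take a longest one $(x'_i,y'_i)_{i\le l}$. Put $y^-=(y_1,y'_1)$ and $y^+=(y_k,y'_l)$. Traverse the first family of lifts from $(x_1,y^-)$ to $(x_k,y^+)$, and then the second from $(x'_1,y^-)$ to $(x'_l,y^+)$. The connecting step is valid because
$$g(x_k,y^-)=g(x_k,y_1)>\theta>g(x'_1,y'_l)=g(x'_1,y^+).$$
The closing step is valid by the symmetric computation. Components of a $\theta$-cycle are non-constant, so the two families are disjoint by Lemma 1(a). This proves (4).

**Subgames without cycles are small.** Let $a_\theta,b_\theta$ count strategies after every outcome $o$ is replaced by $\operatorname{sign}(o-\theta)$. We claim that if $G_v$ has height $t$ and $c_\theta(v)=0$, then $a_\theta(v)+b_\theta(v)\le2t+2$.

This holds at leaves. Suppose that player 1 moves at $v$ and that both children have $b_\theta\ge2$. Then player 1 has strategies $x,x'$, one moving to each child, against each of which player 2 can land on either side of $\theta$. Since player 2 acts independently in the two subgames, there are $y,y'$ with
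$$g(x,y),\ g(x',y')>\theta>g(x',y),\ g(x,y').$$
Then $(x,y),(x',y),(x',y'),(x,y')$ is a $\theta$-cycle, a contradiction.

So one child has $b_\theta=1$, and hence $a_\theta\le2$. The other child has no $\theta$-cycle, by (4). The claim follows by induction and Lemma 1(a).

An outcome is determined by its two thresholded values, so $a\le a_{1/2}\,a_{-1/2}$, and likewise for $b$. Hence every node other than the root with $c=0$ has $a,b\le M:=4h^2$. If the root had $c=0$, we would get $|\Pi|\le(h+1)^4\le(2h)^4$. So the root has $c>0$.

**Descending the tree.** Let $\rho(v)=c(v)/(a(v)b(v))$. At a player 1 node, (4) gives
$$\rho(v)a(v)\ge\rho(v_1)a(v_1)+\rho(v_2)a(v_2).$$
Start at the root and move to a child $v'$ with $c(v')>0$ for as long as possible.

- If both children qualify, take one with the smaller $\rho$. Then $\rho(v)\ge\rho(v')$.
- If only one qualifies, the other has $a,b\le M$. We have $\rho(v)\ge\rho(v')a(v')/a(v)$ at a player 1 node, and the same with $b$ at a player 2 node.

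The descent ends at an internal node $u$ with $c(u)\ge3$ whose children both have $c=0$. So one of $a(u),b(u)$ is at most $2M$, and the other is at most $M^2$. By Lemma 1(c),
$$\rho(\text{root})\ge\frac{3}{\big(a(u)+(h-1)M\big)\big(b(u)+(h-1)M\big)}\ge\frac3{2hM\cdot\frac32M^2}=\frac1{hM^3}.$$
For one of the two values of $\theta$, there is thus a $\theta$-cycle of length at least $|\Pi|/(2hM^3)=|\Pi|/(2h)^7$. ∎

## F Proof of Proposition 2

Under the Tromp–Taylor rules, a move may not repeat an earlier position, and play ends after two consecutive passes. Walraet and Tromp [7] proved that there are at least $10^{10^{100}}$ such games on the $19\times19$ board.

A game has at most $2\cdot3^{361}+2<10^{173}$ turns. With resignation there are at most 363 options per turn, so $h<10^{174}$.

Among the games counted in [7], keep those of the most common length, and delete their last three turns. The last two are passes, so at most 362 games give the same history. We obtain a set $S$ of at least $10^{10^{100}-176}$ pairwise incomparable nodes.

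From each node of $S$ there is a continuation of three turns. Either player can therefore choose the winner against a fixed opponent: they resign at their first turn of this continuation, or play on, whereupon the opponent resigns.

Let $s_p$ be the largest number of nodes of $S$ allowed by a single strategy of player $p$. Then $s_1s_2\ge|S|$ by induction on the tree, since at a player 1 node outside $S$, the number $s_1$ is the maximum over the children and $s_2$ is the sum. So some player has a strategy allowing $s\ge\sqrt{|S|}\ge2W$ nodes of $S$.

For each of these nodes, take an opponent who steers there and then behaves as above. The player can choose the winner independently at each node, and so shatters these $s$ opponents. By Section C.1, $U(G)\ge s\ge W$. Also $|\Pi|\ge2^s\ge2^{2W}$.

Theorem 3 with $\Delta=2$ gives all cycle lengths from 3 to $2^W$, because $(2h)^{18400}<2^W$. Theorem 4 gives the last assertion, because $(2h)^7<10^{1221}$. ∎
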